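# A SQUARE-ROOT LAW FOR TASKWISE HONEST PREDICTION WITH EXACT RESPONSES AND UNKNOWN TASK FREQUENCIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lifelong learner that knows how its tasks are related can deduce some unseen responses from memory. Taskwise coverage allows more than deduction, since every task has an error allowance $\alpha$. How much is that allowance worth? We answer this question for exact responses, no queries, and i.i.d. requests of unknown distribution. Consider any class of response vectors whose agreement sets have VC dimension $d$. The rule that returns every response consistent with memory has cumulative cost at most $O(\sqrt d/(1-\alpha)^2)$ times that of any honest rule. This holds at every request distribution, response vector, and horizon, even against a competitor designed for that instance. For fixed $\alpha\le1/2$, there are classes on which no honest rule achieves a factor of smaller order. The proof rests on a finite de Finetti theorem for VC classes: if $N$ samples usually lie in some member of the class, then any $n\ll N/\sqrt d$ samples look like a mixture of i.i.d. samples from its members. The standard resampling argument requires $n\ll\sqrt N$. We also prove a tail bound for U-statistics whose mean is bounded under every i.i.d. law. For finite models, it converts i.i.d. guarantees into guarantees for every fixed request sequence, with noise and queries allowed.

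## 1 INTRODUCTION

Exact retention does not make a lifelong predictor reliable on tasks it has never met. Anonymous (2026) makes this precise through *taskwise honest prediction*, which requires coverage $1-\alpha$ separately on every task. When responses are unrelated, the price of this requirement is determined by missing mass. That work also shows that known groups and known smoothness lower the price. It leaves general task structure untreated, although such structure is what allows a system to generalize.

Given any structure, one honest rule is immediate. It lists the response vectors that agree with the history and returns every answer that one of them gives. This *version-space rule* is pure deduction, and it never errs. A statistical rule may go further and discard an answer that is logically possible but would make the history improbable. Since coverage is averaged over histories, it can use collisions among requests, their geometry, or any other pattern. *How much can statistical inference gain over deduction from a perfect memory?*

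The general tool for such questions is resampling. A sample of size $n$ resembles an i.i.d. sample from a fixed pool of about $n^2$ points, so statistics can at most square the effective history length (Goldreich and Ron, 2016; Müller et al., 2025). That bound leaves room for a gain that grows throughout deployment. We show that, for exact responses and unknown task frequencies, the gain is at most a constant depending on the dimension and the level. Its order in the dimension is $\sqrt d$.

**Contributions.**

1. **A De Finetti Theorem for VC Classes.** For families of VC dimension $d$, we extend the range of the resampling argument from $n\ll\sqrt N$ to $n\ll N/\sqrt d$, with no logarithmic loss. This gives a missing-mass lower bound for every such class (Section 3).
2. **Lifetime Optimality of Deduction.** With exact responses, no queries, and unknown frequencies, deduction is within $O(\sqrt d)$ of every honest rule at every instance and horizon, for fixed $\alpha$. For fixed $\alpha\le1/2$, no rule has a general guarantee of smaller order (Section 4).
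3. **Stronger Guarantees at Square-Root Cost.** A tail bound with the square of Hoeffding's sample-size factor amplifies coverage. For finite models with noise and queries, it also removes the i.i.d. assumption from the coverage guarantee (Section 5).

Section 6 shows that the comparison with deduction fails when the frequencies are known. Section 7 reviews earlier work, and Appendix A lists where each result is proved.

## 2 Problem Formulation: Honest Prediction over a Structured Class

**Tasks and structure.** The task set $\mathcal J$ is finite or countable, and responses lie in a domain $\mathcal A$. The response vector $a$ belongs to a known class $\mathcal H\subseteq\mathcal A^{\mathcal J}$. Requests $J_1,J_2,\dots$ are i.i.d. from an unknown law $\pi$. At checkpoint $n\ge0$, a possibly randomized rule sees $((J_t,a_{J_t}))_{t\le n}$ and returns a set $C_n(j)\subseteq\mathcal A$ for each task $j$. Noise and queries appear only in Section 5.

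**Definition 1 (Taskwise honesty).** A rule is *honest* on $\mathcal H$ at level $\alpha\in(0,1)$ if

$$\mathbb P_{\pi,b}\{b_j\in C_n(j)\}\ge1-\alpha\qquad\text{for all }\pi,\ b\in\mathcal H,\ j\in\mathcal J,\ n\ge0. \tag{1}$$

For $\mathcal H=\mathcal A^{\mathcal J}$, this is the unknown-environment requirement of Anonymous (2026, Theorem 10). By continuity, it makes no difference whether $\pi$ must be positive. A rule may be tuned to a particular pair $(\pi,a)$, provided that it satisfies (1) everywhere.

**Deduction.** The version-space rule and its inclusion probabilities are

$$C^{\rm vs}_n(j)=\{b_j:\ b\in\mathcal H,\ b_{J_t}=a_{J_t}\text{ for all }t\le n\},\qquad q_n(j,y)=\mathbb P_{\pi,a}\{y\in C_n^{\rm vs}(j)\}.$$

For unrestricted responses and $y\ne a_j$, we have $q_n(j,y)=(1-\pi_j)^n$.

**Prediction cost.** Fix a $\sigma$-finite measure $\mu$ on $\mathcal A$. For an independent request $J\sim\pi$, define

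$$\mathrm{cost}_n(C)=\mathbb E_{\pi,a}\,\mu\big(C_n(J)\setminus\{a_J\}\big),\qquad \Gamma_H(C)=\sum_{n=0}^H\mathrm{cost}_n(C).$$

Lebesgue measure gives expected length. Counting measure, which we use for all binary examples, gives the expected number of wrong labels. Membership in all prediction sets, including $C^{\rm vs}$, is assumed jointly measurable.

**Dimension.** The *agreement set* of $b$ with $a$ is $\{j:b_j=a_j\}$. Throughout, $d\ge1$ is an upper bound on the VC dimension of these sets as $b$ ranges over $\mathcal H$. For binary responses, their VC dimension is that of $\mathcal H$. For real linear models, it is at most the number of parameters.

## 3 Fundamental Limits for Every VC Structure

### 3.1 Indistinguishability from a mixture of i.i.d. worlds

Suppose that a sample of size $N$ usually lies in some member of a family $\mathcal S$. That member depends on the sample, and the sample need not be i.i.d. given it. The following theorem nevertheless produces i.i.d. alternatives.

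**Theorem 2 (De Finetti theorem for VC classes).** *There is a universal constant $c\ge1$ with the following property. Let $\mathcal S$ be a family of subsets of a countable set $\mathcal X$, with VC dimension at most $d$, and let $\pi$ be a law on $\mathcal X$. Fix $n,N\ge1$, and let $q$ be the probability that $N$ i.i.d. draws from $\pi$ all lie in one member of $\mathcal S$. If $\varphi:\mathcal X^n\to[0,1]$ satisfies*

$$\int\varphi\,d\nu^n\ge1-\alpha\quad\text{for every law }\nu\text{ concentrated on a member of }\mathcal S,$$

*then*

$$\int\varphi\,d\pi^n\ \ge\ (1-\alpha)\,q-\frac{c\,n\sqrt d}{N}. \tag{2}$$

Proved in Appendix B.

**Proof mechanism.** Select a member $S$ containing the long sample. This choice can carry about $d\log(N/d)$ bits of information, so conditioning on it directly loses a logarithm. We instead draw a second, synthetic sample from $\pi$ conditioned on $S$. A constant fraction of the real sample, together with the synthetic one, has relative entropy only $O(d)$ from an i.i.d. sample.

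After a random prefix is revealed, the next $n$ real points are nearly i.i.d., and so are the synthetic points. The two laws differ, but a choice between two synthetic points corrects the difference exactly outside a region of mass $O(d/N)$. In that region we keep real points. On average only $O(d)$ of the $N$ real points are kept, and resampling them with replacement costs $O(n\sqrt d/N)$ in total variation.

### 3.2 Forced inclusion of candidate responses

**Theorem 3 (Structured missing-mass bound).** *In the setting of Section 2, every honest rule satisfies, for all $\pi$, $a\in\mathcal H$, $j$, $y$, $n\ge0$, and $N\ge1$,*

$$\mathbb P_{\pi,a}\{y\in C_n(j)\}\ \ge\ (1-\alpha)\,q_N(j,y)-\frac{c\,n\sqrt d}{N}. \tag{3}$$

Proved in Appendix C.1.

Suppose, for example, that an honest rule includes $y$ with probability at most $\varepsilon$ after $n\ge1$ requests. Then deduction includes $y$ with probability at most $2\varepsilon/(1-\alpha)$ after $\lceil cn\sqrt d/\varepsilon\rceil$ requests. The bound does not involve the number of tasks, the number of responses, or any regularity of $\pi$.

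## 4 Lifetime Optimality of Deduction

### 4.1 One rule for every instance and horizon

Summing over checkpoints turns (3) into a comparison with no additive error.

**Theorem 4 (Square-root law).** *In the setting of Section 2, for every honest rule $C$, every $\pi$, every $a\in\mathcal H$, and every horizon $0\le H\le\infty$,*

$$\Gamma_H(C^{\rm vs})\ \le\ \frac{64\,c\,\sqrt d}{(1-\alpha)^2}\ \Gamma_H(C). \tag{4}$$

Proved in Appendix C.2.

The competitor in (4) needs to cover only one task at one checkpoint at a time, under i.i.d. requests. Deduction covers all tasks at all checkpoints on every request sequence. For fixed $d$ and $\alpha$, the weaker requirement cannot improve the order of the cumulative cost on even one instance.

### 4.2 No rule has a smaller factor

**Theorem 5 (Sharpness).** *There is a universal $c'>0$ such that the following holds for all integers $d\ge3$ and all $\alpha,\eta\in(0,1/2]$. There are a finite binary class of VC dimension at most $d$, a member $a$, and a finite family of request laws $\pi_\theta$ with these properties at $H=\lfloor(d-2)/(4\eta)\rfloor$:*

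*(i) For each $\theta$, some honest rule $C^\theta$ has $\Gamma_H(C^\theta)\le\sqrt{d\log(1/\alpha)}/(c'\eta)$ at $(\pi_\theta,a)$.*

*(ii) Every honest rule $C$ has $\Gamma_H(C)\ge c'd/\eta$ at $(\pi_\theta,a)$ for some $\theta$.*

Proved in Appendix C.3.

For fixed $\alpha\le1/2$, the best factor that a single honest rule can guarantee against all honest competitors is therefore $\Theta(\sqrt d)$, in the worst case over classes. Deduction attains this order. Since $\eta$ is arbitrary, the gap occurs on arbitrarily long time scales.

## 5 From I.I.D. Guarantees to Stronger Guarantees

One ingredient of Theorem 2 gives an inequality that needs no VC assumption. Write $\mathrm{kl}$ for binary relative entropy and, for $2\le n\le m$, put

$$\rho_{m,n}=\frac{(m-n+1)(m-n+2)}{n(n-1)}\ \ge\ \Big(\frac mn-1\Big)^2.$$

**Theorem 6 (Tail bound above a distribution-free ceiling).** *Let $\mathcal X$ be countable, and let $h:\mathcal X^n\to[0,1]$ satisfy $\int h\,d\nu^n\le\alpha$ for every law $\nu$. Given $m$ i.i.d. points from any law, let $U$ be the average of $h$ over all ordered $n$-tuples of distinct indices. Then, for $\alpha<u\le1$,*

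$$\mathbb P\{U\ge u\}\le\exp\{-\rho_{m,n}\,\mathrm{kl}(u,\alpha)\}. \tag{5}$$

Proved in Appendix D.

Hoeffding's (1963) bound uses only the mean under the true law and has $\lfloor m/n\rfloor$ in place of $\rho_{m,n}$. The constant in (5) cannot be increased. To see this, take $h(x,x')=\mathbf 1\{x\ne x'\}$ on $k$ symbols and $u=1$. The bound is $(1-1/k)^{m(m-1)/2}$. Under the uniform law the probability is $\prod_{i<m}(1-i/k)$, and the two logarithms are asymptotically equal when $m=o(k)$.

**Corollary 7 (Amplification and arbitrary request sequences).** *Let $C$ be honest at level $\alpha$ with history length $n\ge2$.*

*(i) In the setting of Section 2, with $\alpha<1/4$ and $m\ge n$, there is a rule using $m$ requests whose miscoverage is at most $(4\alpha)^{\rho_{m,n}/2}$ and whose cost is at most $2\,\mathrm{cost}_n(C)$, at every instance.*

*(ii) More generally, let a finite set $\Theta$ index the response vector and the laws of the observations on each task. Observations may be noisy and are independent given the tasks observed. Allow $C$ up to $B$ adaptive queries, and suppose it is honest for all $\pi$ and $\theta\in\Theta$. If $\varepsilon,\delta\in(0,1)$ and*

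$$m\ge n\Big(1+\sqrt{\log(|\Theta|/\delta)/(2\varepsilon^2)}\Big),$$

*then some rule with $m$ requests and $B$ queries has miscoverage at most $\alpha+\varepsilon$ for every $\theta$, every task, and every fixed request sequence. Under i.i.d. requests, its output on each task is within total variation $\delta$ of the output of $C$.*

Proved in Appendix D.

## 6 Discussion: Known Frequencies, Model Falsification, and Scope

**Known frequencies.** The quantifier over $\pi$ in (1) is essential.

**Proposition 8 (Unbounded value of the request law).** *For every sufficiently large prime $p$, there are a binary class with $d=2$ and an instance $(\pi,a)$ with the following properties. A rule required to be valid only under this $\pi$ can achieve $\Gamma_\infty\le\lceil p\log(1/\alpha)\rceil$. Every rule satisfying (1) has $\Gamma_\infty\ge c''(1-\alpha)^2p\log p$, where $c''>0$ is universal.*

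Proved in Appendix C.4.

**Model falsification.** Müller et al. (2025) study distribution-free lower confidence bounds $\widehat L$ on the best risk in a model class. If the class interpolates $N$ samples almost surely, they prove $\mathbb P\{\widehat L>0\}\le\alpha+n^2/(2N)$. Suppose the data space is countable and the zero-loss sets have VC dimension at most $d$. Applying Theorem 2 to the conditional probability that $\widehat L=0$ gives

$$\mathbb P\{\widehat L>0\}\le\alpha+c\,n\sqrt d/N.$$

This enlarges the range of impossibility whenever $N\gg d$.

**Scope.** Theorems 4 and 5 match in $d$ at fixed $\alpha$. We do not determine the optimal dependence on $\alpha$ as it tends to zero or one. With noise or queries, we prove only the finite-model comparison in Corollary 7(ii). The results concern information, and computing a version space can be expensive.

## 7 Related Work

**Honest prediction and version spaces.** The coverage requirement and the lifetime cost come from Anonymous (2026), who obtains exact costs for unrestricted responses and known groups, and rates for Hölder classes. Prediction only where the version space agrees appears in Rivest and Sloan (1988). El-Yaniv and Wiener (2010) prove that it is optimal among rules that never err. Theorem 4 compares it with all rules that may err with probability $\alpha$ on each task.

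**Resampling lower bounds.** Quadratic comparisons appear in property testing (Goldreich and Ron, 2016), model falsification (Müller et al., 2025), and instance-optimal learning (Dughmi and Pour, 2026). The last two works show that a quadratic loss is essentially unavoidable for general classes. Our example in Theorem 5 uses collision tests and sets with small intersections, as their examples do. Blais et al. (2021) and Chen et al. (2026) study worst-case two-sided testing of VC classes and halfspaces. Theorem 2 holds separately for each distribution.

**Finite de Finetti theorems and overlaps.** Diaconis and Freedman (1980) and Stam (1978) compare sampling with and without replacement. Lemma 12 is a variant of Stam's bound. Conditioning on a random prefix is the method of Montanari (2008) and Raghavendra and Tan (2012). Berta et al. (2023) use it for de Finetti bounds, and Blanc and Valiant (2025) use it to analyze subsampling. Lemma 10 is a relative-entropy form of that argument. Overlap bounds underlie the analyses of majority votes by Aden-Ali et al. (2024) and Rawal and Zhivotovskiy (2026). We claim no novelty for Lemma 9, and we include its proof. The new step in Theorem 2 is to combine a synthetic sample with an exact correction that retains only $O(d)$ real points.

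## 8 Conclusion

With exact responses, no queries, and unknown task frequencies, a fixed error allowance on every task improves on deduction by at most a factor of order $\sqrt d$. This holds for every structure of dimension $d$, at every instance and horizon, and the order is sharp. Within a fixed class, a better order of cost requires more information, such as queries or knowledge of the request law.

## A CONVENTIONS AND WHERE EACH RESULT IS PROVED

Logarithms are natural, and $\lesssim$ hides a universal constant. We use the chain rule, joint convexity, and data processing for relative entropy, together with

$$2\,\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q),\qquad \sum_x\Big(\sqrt{P(x)}-\sqrt{Q(x)}\Big)^2\le\mathrm{KL}(P\|Q)\le\log\big(1+\chi^2(P\|Q)\big).$$

We also use the **$\varepsilon$-net theorem** (Haussler and Welzl, 1987; Blumer et al., 1989). There is a universal $c_0$ such that the following holds for every law, every family of VC dimension at most $d$, $\varepsilon\in(0,1/2]$, and $\delta\in(0,1)$. An i.i.d. sample of size at least $c_0\varepsilon^{-1}(d\log(1/\varepsilon)+\log(1/\delta))$ meets every member of mass at least $\varepsilon$, with probability at least $1-\delta$.

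| Statement | Content | Proved in |
|---|---|---|
| Theorem 2 | de Finetti theorem for VC classes | B |
| Theorem 3 | forced inclusion | C.1 |
| Theorem 4 | lifetime comparison | C.2 |
| Theorem 5 | sharpness | C.3 |
| Proposition 8 | known frequencies | C.4 |
| Theorem 6, Corollary 7 | tail bound and its consequences | D |

## B Proof of the De Finetti Theorem

### B.1 Independently selected empty sets have small overlap

**Lemma 9.** *There is a universal $c_1\in(0,1]$ with the following property. Let $\mathcal D$ have VC dimension at most $d$. Let $D\in\mathcal D\cup\{\varnothing\}$ be a function of $L\ge1$ i.i.d. draws from $\pi$ that contains none of them. If $D'$ is an independent copy of $D$, then*

$$\mathbb E\exp\{c_1L\,\pi(D\cap D')\}\le2e^d.$$

*Proof.* Let $F$ be an event of probability $t>0$, and put $r(x)=\mathbb P(x\in D\mid F)$. We first show that, for a universal $K\ge1$,

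$$\int r^{3/2}\,d\pi\le\frac KL\big(d+\log(1/t)\big). \tag{6}$$

For $i\ge0$, let $B_i=\{2^{-i-1}<r\le2^{-i}\}$ and $\varepsilon=2^{-i-2}$. If $\pi(B_i)>0$, then $\mathbb E[\pi(D\mid B_i)\mid F]>2\varepsilon$. Hence, with unconditional probability greater than $t\varepsilon$, the sample misses a member of $\mathcal D$ whose $\pi(\cdot\mid B_i)$-mass is at least $\varepsilon$.

By Chernoff's bound, at least $L\pi(B_i)/2$ sample points fall in $B_i$, except with probability $e^{-L\pi(B_i)/8}$. Given their number, they are i.i.d. from $\pi(\cdot\mid B_i)$. Apply the $\varepsilon$-net theorem with $\delta=t\varepsilon/2$. The two failure probabilities sum to at most $t\varepsilon$, a contradiction, unless

$$L\pi(B_i)\lesssim2^i(i+2)\big(d+\log(1/t)\big).$$

Multiplying this bound by $2^{-3i/2}$ and summing over $i$ proves (6).

Now fix an integer $Q\ge1$. For $0\le k\le Q$, put

$$p_k(x_1,\dots,x_k)=\mathbb P(x_1,\dots,x_k\in D),\qquad \gamma_k=\tfrac32+\tfrac k{2Q},\qquad I_k=\int p_k^{\gamma_k}\,d\pi^k.$$

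Then $I_0=1$ and $I_Q=\mathbb E\,\pi(D\cap D')^Q$. Wherever $p_k>0$, apply (6) with $F=\{x_1,\dots,x_k\in D\}$. Since $p_{k+1}=p_k\,r(x_{k+1})$ and $r^{\gamma_{k+1}}\le r^{3/2}$,

$$I_{k+1}\le\frac KL\int p_k^{\gamma_{k+1}}\big(d+\log(1/p_k)\big)\,d\pi^k\le\frac{K(d+Q)}L\,I_k.$$

The last step uses $p^{1/(2Q)}\log(1/p)\le Q$ on $(0,1]$. Thus $I_Q\le(K(d+Q)/L)^Q$.

Take $c_1=1/(2eK)$. Since $(d+Q)^Q/Q!\le e^{d+Q}$, the exponential series is at most $e^d\sum_{Q\ge0}2^{-Q}=2e^d$. □

### B.2 Conditioning on a random prefix

**Lemma 10.** *Let $W_1,\dots,W_m$ be exchangeable on a countable set, with relative entropy at most $\Delta<\infty$ from a product law $\omega^m$. Let $2\le\ell\le m$. There is a random $k\in\{0,\dots,m-\ell\}$, independent of $W$, with the following property. If $\mathcal G=\sigma(k,W_1,\dots,W_k)$ and $\lambda$ is the law of $W_{k+1}$ given $\mathcal G$, then*

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_{k+1},\dots,W_{k+\ell}\mid\mathcal G)\,\big\|\,\lambda^\ell\big)\le\frac{\Delta}{\rho_{m,\ell}},\qquad \mathbb E\,\mathrm{KL}(\lambda\|\omega)\le\frac{2\Delta}{m-\ell+2}. \tag{7}$$

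*Proof.* Let $K_t$ be the relative entropy of $(W_1,\dots,W_t)$ from $\omega^t$, with $K_0=0$. The chain rule and exchangeability give

$$\delta_t:=K_{t+1}-2K_t+K_{t-1}=I(W_t;W_{t+1}\mid W_1,\dots,W_{t-1})\ge0.$$

Therefore $\sum_{t=1}^{m-1}(m-t)\delta_t=K_m-mK_1\le\Delta$.

For a fixed value of $k$, the second expectation in (7) equals $K_{k+1}-K_k$. These increments are nondecreasing, so $K_{k+1}-K_k\le\Delta/(m-k)$. The first expectation equals

$$T_k=K_{k+\ell}-K_k-\ell(K_{k+1}-K_k)=\sum_{i=1}^{\ell-1}(\ell-i)\,\delta_{k+i}.$$

Choose $k$ with probability proportional to $w_k=m-\ell+1-k$. The weights sum to $(m-\ell+1)(m-\ell+2)/2$, and $w_k\le m-(k+i)$ for $0\le i\le\ell-1$. Consequently

$$\sum_kw_kT_k\le\binom\ell2\Delta,\qquad\sum_kw_k(K_{k+1}-K_k)\le(m-\ell+1)\Delta.$$

Dividing by the total weight proves (7). □

### B.3 Exact correction with few retained points

**Lemma 11.** *Let $s,g$ be laws on $\mathcal X$. There are a set $G\subseteq\mathcal X$ and a randomized map $R(y,z,z')$ such that:*

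*(a) If $y,z,z'$ are not all in $G$, the output is $y$. Otherwise it is $z$ or $z'$, chosen without reference to $y$.*

*(b) If $(y,z,z')\sim s\otimes g\otimes g$, the output has law $s$.*

*(c) $s(G^c)+2g(G^c)\le168\sum_x(\sqrt{s(x)}-\sqrt{g(x)})^2$.*

*Proof.* Let $G=\{x:g(x)>0,\ 3/4\le s(x)/g(x)\le4/3\}$. Outside $G$, we have $\max(s,g)\le56(\sqrt s-\sqrt g)^2$ pointwise, which gives (c). If $G$ is empty, always output $y$.

Otherwise let $s_G,g_G$ be the laws conditioned on $G$, and put $w=s_G/g_G$ there. Its mean under $g_G$ is one, and $\sup w\le\frac{16}9\inf w$. Hence any two of its values differ by at most $7/9$.

When all three points are in $G$, output $z$ with probability $(1+w(z)-w(z'))/2$, and output $z'$ otherwise. Conditional on this case, the probability of output $x$ under $s\otimes g\otimes g$ is

$$2g_G(x)\sum_{z'}g_G(z')\,\frac{1+w(x)-w(z')}2=g_G(x)w(x)=s_G(x).$$

This is also the conditional law of $y$. In the other case the output is $y$ itself, so (b) follows. □

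### B.4 Sampling without replacement

**Lemma 12.** *Let $u_1,\dots,u_M\in\mathcal X$, with repeats allowed, let $\kappa_l\in[0,1]$, and let $\xi$ be a law. Put $\mu_l=\kappa_l\delta_{u_l}+(1-\kappa_l)\xi$ and $\nu=M^{-1}\sum_l\mu_l$. Draw $n$ indices uniformly without replacement, where $1\le n<M$, and then draw independently from the corresponding laws $\mu_l$. The resulting sequence has a law $P$ satisfying*

$$\mathrm{KL}(P\|\nu^n)\le\frac{n^2}{2(M-n)^2}\sum_l\kappa_l.$$

*Proof.* Let $\bar\kappa$ be the mean of the $\kappa_l$, and read $0/0$ as zero. We have $\nu\ge(\kappa_l/M)\delta_{u_l}+(1-\bar\kappa)\xi$. The inequality $(x+y)^2/(v+w)\le x^2/v+y^2/w$ therefore gives

$$1+\chi^2(\mu_l\|\nu)\le M\kappa_l+\frac{(1-\kappa_l)^2}{1-\bar\kappa}.$$

Averaging over $l$ yields $M^{-1}\sum_l\chi^2(\mu_l\|\nu)\le\sum_l\kappa_l$.

Given the first $i$ indices and outputs, the next output has law $P_i$, the average of the $M-i$ remaining $\mu_l$. Apply the variance formula for a mean sampled without replacement at each point of $\mathcal X$. It gives

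$$\mathbb E\,\chi^2(P_i\|\nu)=\frac{i}{(M-i)(M-1)}\cdot\frac1M\sum_l\chi^2(\mu_l\|\nu).$$

By the chain rule and convexity, $\mathrm{KL}(P\|\nu^n)\le\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(P_i\|\nu)$. Bounding each term by its $\chi^2$ divergence and summing proves the claim. □

### B.5 Proof of Theorem 2

Let $Y_1,\dots,Y_N$ be i.i.d. from $\pi$, and let $c_2$ be a sufficiently large universal constant.

**Short samples.** Suppose $N\le c_2d$, and let $\nu$ be the empirical law of $Y$. It is concentrated on a member of $\mathcal S$ with probability $q$. Among $n$ independent uniform indices in $\{1,\dots,N\}$, a repeat has probability at most $\min\{1,n^2/N\}\le n/\sqrt N$. Distinct indices select a sample with law $\pi^n$. Thus

$$\mathrm{TV}(\pi^n,\mathbb E\nu^n)\le n/\sqrt N\le\sqrt{c_2}\,n\sqrt d/N,$$

and (2) follows.

From now on assume $N>c_2d$, and put $m=\lfloor c_1N/8\rfloor$. Then $c_1N/16\le m\le N/2$. We may also assume $6n\le m$, since otherwise (2) is trivial for large enough $c$.

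**Step 1: select a set.** Let $E$ be the event that some member of $\mathcal S$ with $\pi$-mass at least $1/2$ contains all the $Y_t$. On $E$, choose such a member $S$ as a function of the multiset of the $Y_t$. Off $E$, set $S=\mathcal X$.

The complements of members of $\mathcal S$ also have VC dimension at most $d$. Since $N>c_2d$, the $\varepsilon$-net theorem with $\varepsilon=1/2$ gives

$$\mathbb P(E)\ge q-e^{-N/(4c_0)}\ge q-4c_0/N. \tag{8}$$

**Step 2: draw a synthetic sample.** Given $Y$, draw $Z_1,\dots,Z_m$ i.i.d. from $\pi_S=\pi(\cdot\mid S)$. The pairs $W_t=(Y_t,Z_t)$, $t\le m$, are exchangeable because $S$ is a symmetric function of $Y$.

Condition on $Y_1,\dots,Y_m$. Then $D=\mathcal X\setminus S$ is a function of the remaining $N-m\ge N/2$ points and contains none of them. For a conditionally independent copy $S'$ with complement $D'$,

$$\sum_x\frac{\pi_S(x)\pi_{S'}(x)}{\pi(x)}=\frac{\pi(S\cap S')}{\pi(S)\pi(S')}=1+\frac{\pi(D\cap D')-\pi(D)\pi(D')}{\pi(S)\pi(S')}\le1+4\pi(D\cap D').$$

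The conditional law of $Z$ is the mixture $\mathbb E\pi_S^m$. Since $4m\le c_1(N-m)$, Lemma 9 gives

$$1+\chi^2(\mathbb E\pi_S^m\,\|\,\pi^m)\le\mathbb E\,e^{4m\pi(D\cap D')}\le2e^d.$$

This holds for every value of $(Y_1,\dots,Y_m)$, whose law is exactly $\pi^m$. The chain rule now gives

$$\mathrm{KL}\big(\mathrm{Law}(W_1,\dots,W_m)\,\big\|\,(\pi\otimes\pi)^m\big)\le d+\log2\le2d. \tag{9}$$

**Step 3: reveal a prefix.** Apply Lemma 10 with $\ell=3n\le m/2$ and $\Delta=2d$. Let $s$ and $g$ be the $Y$- and $Z$-marginals of $\lambda$. By (7), Pinsker's inequality, and Jensen's inequality,

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(W_{k+1},\dots,W_{k+3n}\mid\mathcal G),\ \lambda^{3n}\big)\le6n\sqrt d/m. \tag{10}$$

Also $\mathrm{KL}(s\|\pi)+\mathrm{KL}(g\|\pi)\le\mathrm{KL}(\lambda\|\pi\otimes\pi)$. The Hellinger triangle inequality and (7) therefore give

$$\mathbb E\sum_x\Big(\sqrt{s(x)}-\sqrt{g(x)}\Big)^2\le16d/m. \tag{11}$$

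**Step 4: correct the synthetic sample.** Take $G$ and $R$ from Lemma 11 for this pair $(s,g)$. Both are determined by $\mathcal G$. Using independent coins, set

$$V_i=R(Y_{k+i},\,Z_{k+n+i},\,Z_{k+2n+i}),\qquad i=1,\dots,n.$$

The arguments come from $3n$ distinct pairs. If these pairs had conditional law $\lambda^{3n}$, both $V$ and $(Y_{k+1},\dots,Y_{k+n})$ would have conditional law $s^n$. The actual unconditional law of the latter sequence is $\pi^n$, because $k$ is independent of $Y$. Hence (10) yields

$$\mathrm{TV}(\mathrm{Law}(V),\pi^n)\le12n\sqrt d/m. \tag{12}$$

Let $F$ be the event that the three arguments defining $V_1$ are not all in $G$. Given $\mathcal G$, their marginal laws are exactly $s,g,g$, by exchangeability. A union bound, Lemma 11(c), and (11) give

$$\mathbb P(F)\lesssim d/m. \tag{13}$$

**Step 5: identify the i.i.d. alternative.** Let $\mathcal F$ be generated by $\mathcal G$ and the multiset $\{u_1,\dots,u_M\}$ of $Y_{k+1},\dots,Y_N$, where $M=N-k$. Then $S$ and $G$ are determined by $\mathcal F$.

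The variables $Z_t$ depend on $Y$ only through $S$. Thus, given $\mathcal F$, the sequence $Y_{k+1},\dots,Y_N$ is a uniformly random ordering of the $u_l$. The variables $Z_{k+1},\dots,Z_m$ are i.i.d. from $\pi_S$ and independent of that ordering.

By Lemma 11(a), if $z,z'$ are independent draws from $\pi_S$, then $R(u_l,z,z')$ has law

$$\mu_l=\kappa_l\delta_{u_l}+(1-\kappa_l)\xi,\qquad\kappa_l=1-\mathbf 1\{u_l\in G\}\,\pi_S(G)^2.$$

Here $\xi$ is a law on $S$ that does not depend on $l$. The law $\nu=M^{-1}\sum_l\mu_l$ is therefore concentrated on $S$. Moreover, $\sum_l\kappa_l=M\,\mathbb P(F\mid\mathcal F)$, so (13) gives $\mathbb E\sum_l\kappa_l\lesssim d$.

Given $\mathcal F$, the sequence $V$ is generated exactly as in Lemma 12, and $M-n\ge N/2$. That lemma, Pinsker's inequality, and Jensen's inequality imply

$$\mathrm{TV}(\mathrm{Law}(V),\mathbb E\nu^n)\lesssim n\sqrt d/N. \tag{14}$$

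On $E$ we have $S\in\mathcal S$, so $\mathbb E\int\varphi\,d\nu^n\ge(1-\alpha)\mathbb P(E)$. Combining this with (8), (12), and (14) proves (2). □

## C Proofs of Prediction and Lifetime Results

### C.1 Forced inclusion

*Proof of Theorem 3.* Let $\mathcal S$ consist of the agreement sets with $a$ of all $b\in\mathcal H$ satisfying $b_j=y$. If there is no such $b$, then $q_N(j,y)=0$ and the claim is trivial. If there is one and $n=0$, honesty at $b$ gives inclusion probability at least $1-\alpha$.

For $n\ge1$, let $\varphi(j_1,\dots,j_n)$ be the probability that $y\in C_n(j)$ on the history $((j_t,a_{j_t}))_{t\le n}$. Suppose $\nu$ is concentrated on the agreement set of such a $b$. Then $a$ and $b$ generate the same history under $\nu$, so

$$\int\varphi\,d\nu^n=\mathbb P_{\nu,b}\{b_j\in C_n(j)\}\ge1-\alpha.$$

The first $N$ requests lie in a member of $\mathcal S$ exactly when $y\in C_N^{\rm vs}(j)$. Theorem 2 gives (3). □

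### C.2 The lifetime comparison

*Proof of Theorem 4.* Fix $j$ and $y$, and write $q_n=q_n(j,y)$ and $p_n=\mathbb P_{\pi,a}\{y\in C_n(j)\}$. We compare their sums. If $q_0=0$, there is nothing to prove, so assume $q_0=1$.

The sequence $q_n$ is nonincreasing. It also satisfies $q_{n+n'}\le q_nq_{n'}$, because a vector consistent with two independent blocks is consistent with each. Put $\tau=\inf\{n:q_n\le1/2\}\in[1,\infty]$. Then

$$\sum_{n=0}^Hq_n\le\min\{H+1,\,2\tau\}.$$

Let $\beta=(1-\alpha)/(4c\sqrt d)\le1$. We claim that $p_n\ge(1-\alpha)/4$ for all integers $0\le n\le\beta(\tau-1)$. For $2\le\tau<\infty$, this is (3) with $N=\tau-1$. For $\tau=\infty$, let $N\to\infty$ in (3). For $\tau=1$, only $n=0$ occurs, and $p_0\ge1-\alpha$.

There are at least $\max\{1,\beta(\tau-1)\}\ge\beta\tau/2$ such integers. Therefore

$$\sum_{n=0}^Hp_n\ \ge\ \frac{1-\alpha}4\min\Big\{H+1,\frac{\beta\tau}2\Big\}\ \ge\ \frac{(1-\alpha)\beta}{16}\sum_{n=0}^Hq_n.$$

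Integrate over $y\ne a_j$ against $\mu$ and over $j$ against $\pi$. Tonelli's theorem gives (4). □

### C.3 A sharp example from polynomial graphs

*Proof of Theorem 5.* Put $k=d-2$ and $r=1+\lceil\sqrt{2k\log(1/\alpha)}\rceil$. Choose a prime $p>\max\{k,\ 8(H+1)r^2\}$. The tasks are the *probes* $\mathbb F_p^2$ and a separate set $T$ of $p$ *targets*.

The class contains $a=0$. For each monic polynomial $P$ of degree $k$ and each $u\in T$, it also contains a vector $b^{P,u}$. This vector is zero on the graph of $P$ and on $T\setminus\{u\}$, and is one elsewhere.

A shattered set contains at most one target. It cannot contain $k+2$ probes, because two distinct monic polynomials would then have nested zero traces of sizes $k$ and $k+1$ on those probes. Such polynomials agree in at most $k-1$ places. The VC dimension is therefore at most $k+2=d$.

For a polynomial $f$, let $\pi_f$ spread mass $\eta$ uniformly on its graph and mass $1-\eta$ uniformly on $T$. The index $\theta$ ranges over polynomials of degree less than $k$.

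**Part (i).** The rule $C^\theta$ waits for the first $r$ probe requests. If they are distinct, lie on the graph of $\theta$, and all have response zero, it returns $\{0\}$ on every task from then on. In every other situation it uses deduction.

This rule never errs under $a$. Under $b^{P,u}$, an error requires the first $r$ probes to be distinct points of $\mathrm{graph}(P)\cap\mathrm{graph}(\theta)$, a set of size at most $k$. The successive probes are i.i.d. under every request law that gives them positive mass. By Maclaurin's inequality, the probability of this event is at most

$$\prod_{i=0}^{r-1}(1-i/k)_+\le e^{-r(r-1)/(2k)}\le\alpha.$$

Thus $C^\theta$ is honest.

At $(\pi_\theta,a)$, the expected wait for $r$ probes is $r/\eta$, and a repeat among them has probability at most $r^2/p$. Hence

$$\Gamma_H(C^\theta)\le r/\eta+(H+1)r^2/p\le2r/\eta\lesssim\sqrt{d\log(1/\alpha)}/\eta.$$

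**Part (ii).** Fix an honest rule $C$, a target $u$, and $n\le H$. Compare $(\pi_\theta,a)$ for uniformly random $\theta$ with $(\pi_P,b^{P,u})$ for uniformly random $P$.

At any $k$ distinct abscissas, both random polynomials have independent uniform values. We can therefore couple the two histories so that they agree unless more than $k$ probes occur or $u$ is requested. By Markov's inequality and a union bound, these exceptions have probability at most $n\eta/k+n/p\le3/8$.

In the second experiment, $1\in C_n(u)$ has probability at least $1-\alpha\ge1/2$. Its probability in the first experiment is thus at least $1/8$. Targets have total mass at least $1/2$, so the average of $\mathrm{cost}_n(C)$ over $\theta$ is at least $1/16$. Summing over $n$ shows that some $\theta$ has

$$\Gamma_H(C)\ge\frac{H+1}{16}\ge\frac k{64\eta}\ge\frac d{192\eta}.\qquad\square$$

### C.4 Known frequencies

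*Proof of Proposition 8.* Let $\pi$ be uniform on $\mathcal J=\mathbb F_p^2$. Let $\mathcal H$ consist of $a=0$ and the indicators of affine lines. Its VC dimension is two.

Put $n_0=\lceil p\log(1/\alpha)\rceil$. If the first $n_0$ responses are zero, return $\{0\}$ from checkpoint $n_0$ onward. Use deduction in every other situation. Under $\pi$, a given line is missed with probability $(1-1/p)^{n_0}\le\alpha$. This rule is therefore valid under $\pi$, and its cumulative cost at $a$ is at most $n_0$.

Now fix a task $j$. At $a$, deduction retains the label 1 as long as some line through $j$ contains no request. Initially there are $p+1$ such lines. When $i$ remain, a request changes their number with probability $(i(p-1)+1)/p^2\le i/p$. The expected stay in this state is thus at least $p/i$.

A change removes exactly one line unless the request is $j$ itself, which has conditional probability $1/(i(p-1)+1)$. For large $p$, these probabilities sum to at most $1/2$. Each state $i\in\{1,\dots,p+1\}$ is therefore visited with probability at least $1/2$, and

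$$\Gamma_\infty(C^{\rm vs})\ge\frac12\sum_{i=1}^{p+1}\frac pi\ge\frac{p\log p}2.$$

Theorem 4 transfers this lower bound to every honest rule. □

## D Proofs of the Tail Bound and Its Consequences

*Proof of Theorem 6.* Suppose that $E=\{U\ge u\}$ has positive probability. Conditional on $E$, the $m$ points are exchangeable. Their relative entropy from the original product law is $\Delta=\log(1/\mathbb P(E))$.

Apply Lemma 10 to this conditional law with $\ell=n$. Let $P$ be the law of any $n$ of its coordinates. Joint convexity gives

$$\mathrm{KL}(P\,\|\,\mathbb E\lambda^n)\le\Delta/\rho_{m,n}.$$

By exchangeability, $\int h\,dP=\mathbb E[U\mid E]\ge u$. By assumption, the mean of $h$ under $\mathbb E\lambda^n$ is at most $\alpha$. Data processing through a coin with success probability $h$ gives $\mathrm{kl}(u,\alpha)\le\Delta/\rho_{m,n}$, which is (5). □

*Proof of Corollary 7.* (i) Let $U_{j,y}$ be the probability, given the $m$-request history, that $C$ excludes $y$ on task $j$ when run on a uniformly random ordered subsample of size $n$. Return $\{y:U_{j,y}<1/2\}$.

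At the true response, $U_{j,a_j}$ is a U-statistic of the task identities. Honesty bounds the mean of its kernel by $\alpha$ under every i.i.d. law. Since $\mathrm{kl}(1/2,\alpha)\ge\frac12\log\frac1{4\alpha}$, Theorem 6 gives the stated miscoverage. For every $y$, Markov's inequality gives

$$\mathbb P\{U_{j,y}<1/2\}\le2\,\mathbb E[1-U_{j,y}]=2\,\mathbb P\{y\in C_n(j)\}.$$

Integration proves the cost bound.

(ii) We may assume $\alpha+\varepsilon\le1$. Let $h_{\theta,j}(j_1,\dots,j_n)$ be the miscoverage of $C$ on task $j$ under $\theta$, given these request identities. It averages over observation noise, queries, and the rule's coins. Let $U_{\theta,j}$ be its U-statistic on the $m$ requests. The learner can compute this number for every $\theta$ from the identities alone.

Run $C$, including its queries, on a uniformly random ordered subsample of size $n$. On task $j$, replace its output by $\mathcal A$ if $\max_\theta U_{\theta,j}>\alpha+\varepsilon$. For a fixed request sequence, the miscoverage under $\theta$ is zero when this replacement occurs. Otherwise it equals $U_{\theta,j}\le\alpha+\varepsilon$.

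Under i.i.d. requests, the run on the subsample has exactly the law of the original run. By Theorem 6 and $\mathrm{kl}(\alpha+\varepsilon,\alpha)\ge2\varepsilon^2$, the replacement has probability at most

$$|\Theta|\exp\{-2\varepsilon^2(m/n-1)^2\}\le\delta.\qquad\square$$
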